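\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{The discrete strategy improvement algorithm on parity games of treewidth three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canavoi, Gr\"adel and Rabinovich showed that the discrete strategy improvement
algorithm of V\"oge and Jurdzi\'nski can be super-polynomial on parity games of
bounded treewidth. Their bounds on the treewidth are $7$ for the round-robin rule
and $8$ for random-edge and switch-all. For switch-best they obtained no bound.

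We determine the treewidth at which the worst case ceases to be quasi-polynomial,
for five rules: switch-all, switch-best, round-robin, random-edge and switch-half.
On games with $n$ vertices and treewidth at most three, each rule needs
$n^{\Theta(\log n)}$ iterations in the worst case. At treewidth four, the three
deterministic rules need $2^{\Theta(n)}$ iterations and the two randomised rules
need $2^{\Omega(\sqrt n)}$. The worst case includes the choice of the initial
strategy and of the round-robin order, and the bounds for randomised rules
concern expectations.
\end{abstract}

\section{Introduction}

In a parity game two players move a token along the edges of a directed graph,
and the largest priority seen infinitely often decides who wins. These games
capture model checking for the modal $\mu$-calculus and underlie many procedures
for the synthesis of reactive systems.

Their complexity was open for a long time. A quasi-polynomial algorithm was found
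in 2017~\cite{CJKLS}, and recent preprints give polynomial algorithms,
see~\cite{Comin} and the references there. Efficient algorithms were known much
earlier for structurally simple graphs, such as those of bounded
treewidth~\cite{Obd,FS}, entanglement~\cite{BG} or DAG-width~\cite{BDHKO}.

\medskip
These results do not describe the behaviour of the classical \emph{discrete
strategy improvement algorithm}~\cite{VJ}, which changes a strategy of Player~0
locally according to an \emph{improvement rule}. Friedmann proved
super-polynomial lower bounds for the common rules~\cite{FrPhD}. Exponential
bounds are known for switch-all and switch-best~\cite{Fr}, round-robin~\cite{AF}
and Zadeh's rule~\cite{DFH}, and a subexponential bound for
random-edge~\cite{FHZ}.

Canavoi, Gr\"adel and Rabinovich~\cite{CGR} measured the graphs of Friedmann's
examples. They found treewidth at most $7$ for round-robin and at most $8$ for
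random-edge, and noted that the latter games are super-polynomial for switch-all
too. The examples for switch-all and switch-best that they analysed have
unbounded treewidth. Such an analysis of given examples does not tell us how
small the treewidth of a hard game can be. Structural upper bounds exist for
Dantzig's rule on discounted games with small strongly connected
components~\cite{QY}, but we know of none in terms of treewidth.

\medskip
In this paper we prove lower and upper bounds for the five rules switch-all,
switch-best, round-robin, random-edge and switch-half. As usual, a lower bound
may choose the initial strategy and the round-robin order, and iterations of a
randomised rule are counted in expectation.
\begin{itemize}
\item At treewidth four, the deterministic rules can need $2^{\Omega(n)}$
iterations and the randomised rules $2^{\Omega(\sqrt n)}$
(Theorem~\ref{thm:four}).
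\item At treewidth three, all five rules can need $n^{\Omega(\log n)}$ iterations
(Theorem~\ref{thm:three}).
\item At treewidth three, all five rules stop after $n^{O(\log n)}$ iterations
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}).
\end{itemize}
Thus the treewidth in the first result and the number of iterations in the second
are optimal. We do not treat random-facet, Zadeh's rule or snare memorisation,
and we do not decide whether the five rules are polynomial at treewidth two.

Our games use Friedmann's sink games, deceleration lanes and encoding of bits by
cycles~\cite{Fr}, together with the long cycles of Friedmann, Hansen and
Zwick~\cite{FHZ}. In our counter of treewidth four, just two vertices keep all
unset bits from closing. At treewidth three we use a recursive construction of
timers instead. The upper bound borrows from~\cite{Obd,FS} the idea of
summarising a path by its top priority. It rests on the fact that a separator of
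size three has room for a $2$-connected subgraph and only one further path.

\section{The strategy improvement algorithm}

We assume familiarity with parity games and recall the algorithm
from~\cite{VJ,Fr}. Strategies are positional. Priorities are pairwise distinct,
which amounts to fixing the relevance order of~\cite{VJ}.

Two strategies and a start vertex determine a play that ends in a cycle. Its
valuation is a triple $(w,P,\ell)$. The \emph{cycle vertex} $w$ has the largest
priority on the cycle, $P$ is the set of vertices of larger priority visited
before $w$, and $\ell$ is the length of the path to $w$. Triples are compared
lexicographically. Cycle vertices are ordered by priority, with odd priorities
counted negatively. Two sets are compared at the top vertex of their symmetric
difference, which is good for Player~0 if it is even and bad if it is odd. Short
paths are better if $w$ is even, and long paths if $w$ is odd.

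Against a strategy $\sigma$ of Player~0, one counterstrategy minimises the
valuations of all vertices. We write $\mathrm{val}_\sigma$ for the result. An edge
$(v,u)$ of Player~0 is \emph{improving} if
$\mathrm{val}_\sigma(u)>\mathrm{val}_\sigma(\sigma(v))$. A \emph{step} replaces
$\sigma$ by a strategy $\sigma'$ with
$\mathrm{val}_\sigma(\sigma'(v))\ge\mathrm{val}_\sigma(\sigma(v))$ for all $v$. No
valuation decreases in a step. Taking an improving edge is a \emph{switch}, and a
step with a switch is an \emph{iteration}. The algorithm stops when no edge is
improving. For convenience we allow idle steps, also after it has stopped.

\paragraph{Improvement rules.}
\emph{Switch-all} moves every vertex that has an improving edge to a best
successor. \emph{Switch-half} does so at each vertex independently with
probability $1/2$. \emph{Switch-best}~\cite{Schewe} deletes the edges of Player~0
that are worse than the current ones and passes to a strategy without improving
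edges in the remaining game. \emph{Round-robin}, also called
least-recently-considered, visits the edges of Player~0 in a fixed cyclic order
and takes each visited edge that is improving. \emph{Random-edge} takes a
uniformly random improving edge. Equivalently, it visits each edge at the rings
of an independent Poisson clock of rate one.

A step from $\sigma$ to $\sigma'$ \emph{serves} the edge $(v,u)$ if
$\mathrm{val}_\sigma(\sigma'(v))\ge\mathrm{val}_\sigma(u)$. A \emph{round} is a
sequence of consecutive steps that serves every edge of Player~0. One step of
switch-all is a round, and so is one pass of round-robin. Two steps of
switch-best form a round, since no edge is improving both before and after such a
step.

\paragraph{Rooted games.}
A \emph{rooted game} is a loopless game graph with a root $t$ without successors
and a weight $\omega(v)$ for each $v\ne t$. \emph{Major} vertices have weights
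$\pm b^i$ with pairwise distinct \emph{ranks} $i\ge1$. The other vertices are
\emph{minor}. They have rank $0$, and either all have weight $1$ or all have
weight $-1$. The base $b$ is taken sufficiently large in terms of the number of
vertices.

A \emph{run} is a sequence of spanning trees $\pi_0,\pi_1,\dots$ directed towards
$t$, with the following properties. Write $\pi_i(v)$ for the successor of $v$ in
$\pi_i$, and let the \emph{value} $x_i(v)$ be the weight of the tree path from $v$
to $t$, including $v$. At a vertex of Player~1, $\pi_i(v)$ is a successor of least
value. At a vertex of Player~0, $x_i(\pi_{i+1}(v))\ge x_i(\pi_i(v))$. Improving
edges, switches and rounds are defined as above. A tree is \emph{stable} if every
vertex uses a successor that is optimal for its owner, that is, if
\begin{equation}\label{eq:opt}
x(t)=0,\qquad x(v)=\omega(v)+\max_{(v,u)\in E}x(u)\ \ (v\in V_0),\qquad
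x(v)=\omega(v)+\min_{(v,u)\in E}x(u)\ \ (v\in V_1),
\end{equation}
where $V_0,V_1$ are the vertices of the two players other than $t$.

\begin{lemma}\label{lem:basic}
For any real weights without a cycle of weight zero, \eqref{eq:opt} has at most
one solution. In a run, values never decrease, and a step without a switch leaves
them unchanged. Hence a run is stable after a round without a switch, and a stable
run remains stable with the same values.
\end{lemma}
\begin{proof}
Let $x,y$ be solutions such that $x-y$ has a positive maximum. From a vertex that
attains it, follow $x$-optimal edges of Player~0 and $y$-optimal edges of
Player~1. The difference stays maximal and every edge used is optimal for both
solutions, so we find a cycle of weight zero.

In a run, $x_i(v)\le\omega(v)+x_i(\pi_{i+1}(v))$ for all $v\neq t$, which gives
$x_i\le x_{i+1}$. If there is no switch, then $x_i$ and $x_{i+1}$ both solve
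\eqref{eq:opt} with Player~0 restricted to $\pi_{i+1}$. A rooted game has no cycle
of weight zero, so $x_i=x_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:rooted}
While the set $V_w$ of vertices with cycle vertex $w$ is non-empty and constant,
the algorithm induces a run of a rooted game on $V_w$ with root $w$. Values are
ordered like valuations, and rounds remain rounds.
\end{lemma}
\begin{proof}
Delete loops and the edges leaving $w$. Vertices of larger priority than $w$ are
major, ranked by priority, and positive if even. The others have weight $1$ if $w$
is odd and $-1$ otherwise. The strategy and its optimal counterstrategy form a
tree on $V_w$ whose values are ordered like the valuations. If Player~1 had a
successor of smaller value, moving there would give a lighter path to $w$ or a
cycle of negative weight. The top vertex of such a cycle is worse for Player~0
than $w$. Both cases contradict the optimality of the counterstrategy.
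\end{proof}

\begin{lemma}[{\cite[Lemma 5.1]{Fr}}]\label{lem:sink}
Let $t$ be a vertex with a loop that is reachable from everywhere and has
priority~$1$, all other priorities being larger. If Player~1 wins from every
vertex and all initial valuations have cycle vertex $t$, then so do all later
valuations.
\end{lemma}

\section{Complexity measures}

\paragraph{Directed measures.}
For entanglement, directed pathwidth, DAG-width and Kelly-width we refer
to~\cite{CGR}, from which we need one argument. Suppose that, after the deletion
of two vertices, every non-trivial strongly connected component is a simple cycle.
Then two cops guard these vertices and the others search the cycles. This gives
entanglement and directed pathwidth at most $3$, and DAG-width and Kelly-width at
most~$4$.

\paragraph{Treewidth.}
Treewidth and connectivity refer to the underlying undirected graph. A \emph{tree
decomposition} is a tree of vertex sets, called bags, such that every edge lies
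in a bag and the bags containing any given vertex form a non-empty subtree. The
treewidth is at most $k$ if bags of size $k+1$ suffice. It does not grow under
deletion or contraction, and an $n$-vertex graph of treewidth $k$ has $O(kn)$
edges. A graph of treewidth at most three with at least four vertices is a
spanning subgraph of a \emph{$3$-tree}, a graph built from a triangle by
repeatedly joining a new vertex to a triangle. A \emph{block} is a maximal
$2$-connected subgraph or a bridge.

The next lemma is where the upper bound needs treewidth three.

\begin{lemma}\label{lem:cover}
A graph with $n\ge4$ vertices and treewidth at most three has a family of
$O(n^2)$ triples $(U,F,X)$ of disjoint vertex sets with $|X|\le2$ such that the
following holds. For every $2$-connected subgraph $K$ and every path $P$ disjoint
from $K$, there is a triple with
\[
P\subseteq U,\qquad F\subseteq K,\qquad (U\cup X)\cap K=\emptyset,
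\]
and all neighbours of $U\setminus P$ lie in $U\cup F\cup X$.
\end{lemma}
\begin{proof}
Extend the graph to a $3$-tree. By induction on its construction, its triangles
and $4$-cliques, joined by inclusion, form a tree decomposition with $O(n)$ bags.
Call a bag \emph{rich} if it contains at least two vertices of $K$. Rich bags
exist, since $K$ has an edge. They form a subtree, because a triangle between two
rich bags that is not rich would separate $K$ by at most one vertex.

Fix bags $\alpha_0,\beta_0$ containing the ends of $P$, and let $\alpha,\beta$ be
the rich bags nearest to them. Let $Y$ be the union of the bags on the path from
$\alpha$ to $\beta$. Put $F=Y\cap K$ and $X=Y\setminus(K\cup P)$. If
$\alpha=\beta$, then $|X|\le2$. Otherwise this path is part of the path from
$\alpha_0$ to $\beta_0$, so each triangle on it consists of one vertex of $P$ and
two of $K$. Each of $\alpha,\beta$ has at most one vertex outside these
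triangles, so again $|X|\le2$. Consecutive triangles differ in one vertex, and the
new vertex lies on $P$ exactly if the dropped one does. Hence $Y\cap P$, $F$ and
$X$ are determined by $\alpha$, $\beta$ and their intersections with $P$ and $K$.
This leaves $O(n^2)$ possibilities.

Consider a subtree hanging off the path from $\alpha$ to $\beta$. Let $S\subseteq
Y$ be the triangle along which it is attached, and let $D$ be the set of vertices
that occur only in this subtree. All neighbours of $D$ lie in $D\cup S$. If $S$ is
not rich, then $D$ misses $K$, because $K-S$ is connected and meets $Y$. If $S$ is
rich, then so is the first bag of the subtree, and therefore the subtree contains
neither $\alpha_0$ nor $\beta_0$. In that case $P$ has no end in $D$ and at most
one vertex in $S$, so $D$ misses $P$. Let $U$ be the union of $Y\cap P$ and all
sets $D$ whose triangle $S$ is not rich. This set is determined by the same data.
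\end{proof}

\section{The counterexamples}

Both families will satisfy Lemma~\ref{lem:sink}. We may therefore argue with the
values $x$ of a rooted game in which all vertices are major. Vertices with a
single successor belong to Player~1.

\subsection{Lines and cells}

A \emph{line} of length $m$ with \emph{target} $y$ and \emph{exit} $z$ consists of
vertices $d_1,\dots,d_m$ of Player~0 with odd priorities. Each $d_j$ has an edge
to $z$ and a \emph{forward} edge to $d_{j-1}$, where $d_0=y$. The \emph{head} of
the line is $d_m$. The line is \emph{reset} if all its vertices use the exit,
\emph{shut} if none does, and \emph{open} if it is not shut. It is \emph{slack} if
$x(y)<x(z)$, and \emph{pulled} if $x(y)-x(z)>\sum_{j\ge1}|\omega(d_j)|$.

The weights on a line are negative. So $d_j$ can prefer its forward edge only if
$d_1,\dots,d_{j-1}$ all use theirs, and on a pulled line this condition is also
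sufficient. In particular, a shut line stays shut while it is pulled. On a slack
line every vertex prefers the exit.

To treat the five rules together, we give the steps increasing real time stamps.
The state at time $\tau$ is the one after all steps with stamp at most $\tau$. For
an integer $\eta\ge2$, a run is \emph{$\eta$-paced} if for all $\tau\ge0$:
\begin{enumerate}
\item[(P1)] the steps in $(\tau,\tau+\eta]$ form a round;
\item[(P2)] a line of length $m$ that is reset at $\tau$ is open on
$[\tau,\tau+m-\eta]$;
\item[(P3)] a line of length $m$ that is pulled on $[\tau,\tau+m+\eta)$ is shut at
$\tau+m+\eta$.
\end{enumerate}
We use two consequences of (P1) without further mention. First,
$x_{\tau+\eta}(v)\ge\omega(v)+x_\tau(u)$ for each edge $(v,u)$ of Player~0.
Second, if $u$ is the unique best successor of $v$ on $[\tau,\tau')$, then $v$
uses it on $[\tau+\eta,\tau']$. Thus a line that is slack on $[\tau,\tau')$ is
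reset on $[\tau+\eta,\tau']$.

\begin{lemma}\label{lem:paced}
Consider a game as in Lemma~\ref{lem:sink} with $n$ vertices and a family of
disjoint lines of length at most $m$. Switch-all, switch-best, and round-robin
with a suitable order are $2$-paced. For random-edge and switch-half and for
$\eta\le m$, the probability that \textup{(P1)--(P3)} fail for some $\tau\le T$,
where $T\ge1$, is at most $O(Tn^2)\exp(-\Omega(\eta^2/m))$.
\end{lemma}
\begin{proof}
Let a step of switch-all or switch-best take time $1$, and a step of switch-half
time $1/2$. Spread each pass of round-robin evenly over time $1$, with the forward
edges of every line in the order $d_m,\dots,d_1$. For random-edge use the Poisson
clocks. An edge has a \emph{turn} when it is visited or its vertex is selected.
Under the first two rules it has a turn in every step.

Take a line of length $\ell$. From time $\tau$, wait for a turn of the forward
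edge of $d_1$, then for a later turn of that of $d_2$, and so on. A line that is
reset at $\tau$ cannot be shut before this sequence ends. A line that stays pulled
is shut when it ends. For switch-best this holds because the first unused forward
edge cannot be improving both before and after a step.

For the deterministic rules the sequence ends in $(\tau+\ell-2,\tau+\ell]$. For
the randomised rules and integer $\tau$, its duration is a sum of $\ell$
independent exponential, or halved geometric, variables of mean $1$. By
Bernstein's inequality it differs from $\ell$ by more than $\eta-2$ with
probability $O(1)\exp(-\Omega(\eta^2/m))$. The same bound holds for the event that
a given edge has no turn in $(\tau,\tau+\eta-1]$. Take a union bound over edges,
lines and integer times. Other times are covered by rounding, since the end of
the sequence is monotone in~$\tau$.
\end{proof}

From now on runs are $\eta$-paced. A \emph{cell} with \emph{inputs} $p,q$ and
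\emph{escape} $h$ consists of a vertex $e$ of Player~1 and two lines. The
\emph{$q$-line} has exit $q$ and target $e$. The \emph{$p$-line} has exit $p$, and
its target is the head of the $q$-line. The successors of $e$ are $h$ and the head
of the $p$-line. The cell is \emph{closed} if both lines are shut, and \emph{open}
otherwise.

In both families, the vertices of lines have the lowest priorities above $t$. Next
come the vertices $e$ and some others, with even priorities. We call all of these
vertices \emph{small} and denote their total absolute weight by $\eps$. A vertex
$u$ \emph{leads} $v$ if $x(u)>x(v)+2\eps$.

\begin{lemma}\label{lem:cell}
Consider a cell whose lines have lengths $m_p$ and $m_q$.
\begin{enumerate}
\item[(1)] We have $x(e)\le x(h)+\omega(e)$, with equality if the cell is closed.
If it is open, then $x(e)\le\max(x(p),x(q))+\eps$.
\item[(2)] If $p$ leads $q$ and the $q$-line is open, then the $p$-line is slack.
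The same holds with $p$ and $q$ exchanged. The $p$-line is also slack if $p$
leads both $q$ and $h$.
\item[(3)] The cell cannot be open throughout a closed interval of length
$m_p+m_q+3\eta$ on which $h$ leads $q$ and $q$ leads $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The head of an open line has smaller value than the exit, and the head of a shut
line has smaller value than the target. In a closed cell the tree must use the
edge $(e,h)$. This gives (1) and~(2).

For (3), suppose that the cell stays open, and let the interval start at time $0$.
While the $p$-line is open, the $q$-line is slack. While the $q$-line is open, its
head has value at least $x(q)-\eps$, so the $p$-line is pulled. If the $p$-line is
shut, the $q$-line is open, and so the $p$-line remains shut. It follows that the
$q$-line is open from time $\eta$ on, and the $p$-line is shut from time
$m_p+2\eta$ on. Then the $q$-line is pulled, because $\omega(e)$ dominates the
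weights of both lines. By (P3) the cell closes, a contradiction.
\end{proof}

\subsection{Treewidth four}

The game $\HH_n$ is a counter with $n$ bits. A wave travels along a chain of
lines, and two vertices $s$ and $r$ follow it, overtaking each other in turn.
This keeps the unset bits open. In the last part of the chain the lead of $s$
becomes smaller and smaller, so the least unset bit closes first.

There are \emph{stages} $1,\dots,18n$. The last $16n$ stages are divided into
consecutive \emph{zones} $1,\dots,n$ of $16$ stages each. Bit
$i\in\{1,\dots,n\}$ is placed in front of stage $j(i)=2(n-i)+1$. Let $y_{j(i)}$ be
the head of the line $\Gamma_i$ below, and let $y_j=u_{j-1}$ for all other stages.
The vertices $s$ and $r$ belong to Player~0.

\begin{center}
\begin{tabular}{|c|c|}
\hline
Node & Successors\\ \hline
$t,\ u_0$ & $t$\\
$u_j$ $(j\ge1)$ & head of $\Lambda_j$\\
$z_j$ & $s$\\
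$\theta_i$ & $r$\\
$f_i$ & $e_i$\\
$h_i$ & $u_{j(i)-1}$\\
$s$ & all $f_i$, all $u_j$ with $j$ even\\
$r$ & all $u_j$ with $j$ odd\\ \hline
\end{tabular}
\quad
\begin{tabular}{|c|l|}
\hline
Gadget & Connections\\ \hline
line $\Lambda_j$ & target $y_j$, exit $z_j$,\\
 & length $4\eta$\\ \hline
line $\Gamma_i$ & target $f_i$, exit $u_{j(i)-1}$,\\
 & length $4\eta$\\ \hline
cell $C_i$ & vertex $e_i$, escape $h_i$,\\
 & inputs $p=s$, $q=\theta_i$,\\
 & both lengths $20\eta$\\ \hline
\end{tabular}
\end{center}

The vertices $s,r,e_i$ are small and even. Above the small vertices come, in
increasing order:
\begin{enumerate}
\item the $u_j$ of zone $n$, then $\theta_n$, the $u_j$ of zone $n-1$, then
$\theta_{n-1}$, and so on up to $\theta_1$, followed by $u_0,\dots,u_{2n}$, all
with even priorities;
\item $z_{18n},\dots,z_1$ with odd priorities, where $f_i$ (odd) and then $h_i$
(even) are inserted directly above $z_{j(i)}$.
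\end{enumerate}
Let $\Theta$ be twice the total absolute weight of the vertices below $z_{18n}$.
Initially all lines are reset, $s$ uses $u_0$ and $r$ uses $u_1$.

The initial strategy leaves no cycle except the loop at $t$. If Player~1 always
moves from $e_i$ to $h_i$, then every other simple cycle runs from $s$ down the
chain and returns through some $z_j$, which is its top vertex and is odd. So
Lemma~\ref{lem:sink} applies.

\begin{lemma}\label{lem:width4}
The game $\HH_n$ has $O(n\eta)$ vertices and treewidth at most $4$. Its
entanglement and directed pathwidth are at most $3$, and its DAG-width and
Kelly-width are at most $4$.
\end{lemma}
\begin{proof}
Delete $s$, $r$, all $\theta_i$ and the lines of the cells. Each remaining block
consists of a path and at most one more vertex, so the remaining graph has
treewidth at most two. Add $s$ and $r$ to all its bags. To a bag containing $e_i$
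attach the bag $\{s,r,e_i,\theta_i\}$. Follow it by the bags
$\{s,e_i,\theta_i,d,d'\}$, where $d,d'$ run through the consecutive vertices of
the path formed by the two lines of $C_i$. For the other measures, the non-trivial
strongly connected components of $\HH_n-\{s,r\}$ are the cycles of the cells and
the loop at~$t$.
\end{proof}

We say that $\Lambda_j$ \emph{precedes} $u_k$ if $j\le k$, precedes $y_k$ if
$j<k$, and precedes $f_i$ and $h_i$ if $j<j(i)$.

\begin{lemma}\label{lem:behind}
If $\Lambda_j$ is the last open line that precedes $v$, then
$x(v)\le x(s)+\omega(z_j)/2<x(s)-10\Theta$. Hence $\Lambda_k$ is slack whenever
some $\Lambda_j$ with $j<k$ is open.
\end{lemma}
\begin{proof}
We have $x(u_j)\le x(s)+\omega(z_j)+\omega(u_j)$. Each further shut stage $k$ adds
at most $\omega(u_k)$. By Lemma~\ref{lem:cell}(1), each further bit $i$ adds at
most $\omega(h_i)$. The weight of $z_j$ dominates all of these, and also the
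weights of all later $z_k$.
\end{proof}

Let $I\subseteq\{1,\dots,n\}$. Put $i_0=\min I$, or $i_0=n$ if $I$ is empty, and
let $j_0=j(i_0)$. A strategy \emph{represents} $I$ if the following hold.
\begin{itemize}
\item $\Lambda_j$ is shut for $j<j_0$ and reset for $j\ge j_0$.
\item For $i\in I$, the cell $C_i$ is closed and $\Gamma_i$ is shut.
\item For $i\notin I$, the $p$-line of $C_i$ is reset, and so is $\Gamma_i$ if
$i\ge i_0$.
\item The vertex $s$ uses $f_{i_0}$, or $u_0$ if $I$ is empty.
\end{itemize}
The initial strategy represents $\emptyset$.

\begin{lemma}\label{lem:increment}
Suppose that $I\ne\{1,\dots,n\}$ is represented at time $\tau$, and let $\ell$ be
the least index outside $I$. Then $\{\ell\}\cup\{i\in I:i>\ell\}$ is represented
at most $O(n\eta)$ time units later.
\end{lemma}
\begin{proof}
Let $\xi$ be the value of $y_{j_0}$ at time $\tau$. Let $\gamma$ be the first
later time at which a cell $C_i$ with $i\notin I$ closes.

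\emph{The wave.} We claim that up to and including time $\gamma$ there is a
non-decreasing index $j$, the \emph{front}, with the following invariant. The
lines $\Lambda_1,\dots,\Lambda_j$ are shut, $\Lambda_{j+1}$ is open if it exists,
and all later ones are reset. For $i\in I$, the cell $C_i$ is closed and
$\Gamma_i$ is shut. For $i\notin I$ with $j(i)\le j$, the line $\Gamma_i$ is
reset. At time $\tau$ this holds with $j=j_0-1$.

Assume the invariant at a time before $\gamma$. The vertices $u_0,\dots,u_j$ and
the $f_i$ with $i\in I$ have values at most $\xi+\Theta/2$. By
Lemmas~\ref{lem:behind} and~\ref{lem:cell}(1), all other successors of $s$ and $r$
have values below $\max(x(s),x(r))-\Theta$. Therefore
\begin{equation}\label{eq:sr}
x(s),\,x(r)\le\xi+\Theta .
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(a)] For $k\le j$, the value of $y_k$ differs from $\xi$ only by weights of
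vertices below $z_k$. Hence $\Lambda_k$ is pulled. The same holds for $k=j+1$,
unless $y_k$ is the head of a shut line $\Gamma_i$ with $i\notin I$.
\item[(b)] For $i\in I$, the number $\xi$ equals $x(h_i)+\omega(f_i)$ up to
weights of vertices below $f_i$. Hence both lines of $C_i$ are pulled. So is
$\Gamma_i$, because $h_i$ dominates $f_i$.
\item[(c)] For $i\notin I$ with $j(i)\le j+1$, we have
$x(f_i)\le\xi+2\Theta+\omega(f_i)$, whereas $x(u_{j(i)-1})$ equals $\xi$ up to
weights of vertices below $f_i$. Hence $\Gamma_i$ is slack and $h_i$ leads
$\theta_i$.
\end{enumerate}
Let $\tau_j$ be the time at which the front becomes $j$, with
$\tau_{j_0-1}=\tau$. By Lemma~\ref{lem:behind}, the lines after the first open one
stay reset. So $\Lambda_{j+1}$ is still reset at $\tau_j$. If $j+1=j(i)$ with
$i\notin I$, then $\Gamma_i$ is reset from $\tau_j+\eta$ on by (c). From that time
$\Lambda_{j+1}$ is pulled by (a). Thus the invariant persists, and before $\gamma$
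the front advances with
\[
3\eta\le\tau_{j+1}-\tau_j\le6\eta .
\]

\emph{The first cell to close.} For $j\ge j_0$, while the front is $j$ or $j+1$,
the vertex $u_j$ is the unique best successor of $s$ (for even $j$) or of $r$ (for
odd $j$). Also, $s$ keeps its first choice until $\tau_{j_0+1}$. So on
$[\tau_j+\eta,\tau_{j+1})$ the difference $x(s)-x(r)$ is within $\eps$ of
$(-1)^j\omega(u_j)$. On this interval $\theta_i$ leads $s$ if $j$ is odd, and $s$
leads $\theta_i$ if $j$ is even and comes before zone $i$.

Fix $i\notin I$ and go through the stages $j\ge j_0$ before zone $i$. By induction
and Lemma~\ref{lem:cell}(2), at time $\tau_j+2\eta$ the $q$-line of $C_i$ is reset
if $j$ is odd, and the $p$-line if $j$ is even. Indeed, the other line was reset
at most $8\eta$ earlier and is still open by (P2). Hence $C_i$ does not close
before the front is in zone~$i$.

Let $j$ be the first stage of zone $\ell$, and suppose that
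$\gamma>\tau_j+44\eta$. On $[\tau_j+\eta,\tau_j+44\eta]$ the front stays in this
zone, and $x(s)-x(r)$ is at most $\eps$ plus the largest weight $\omega(u_k)$ of
the zone. So $\theta_\ell$ leads $s$ throughout, which contradicts (c) and
Lemma~\ref{lem:cell}(3). We conclude that $C_\ell$ closes at $\gamma$, while the
front is in zone $\ell$. For every $i>\ell$ outside $I$, the $q$-line of $C_i$ was
reset at some time in $[\gamma-12\eta,\gamma]$, so it stays open until
$\gamma+7\eta$.

\emph{The carry.} At time $\gamma$ the line $\Gamma_\ell$ is reset, and $f_\ell$
has the value
\[
\xi'=x(u_{j(\ell)-1})+\omega(h_\ell)+\omega(e_\ell)+\omega(f_\ell).
\]
Consider a time in $[\gamma,\gamma+5\eta]$ before $\Gamma_\ell$ is shut. Assume
inductively that $C_\ell$ is still closed and that the invariant still holds for
the stages before $j(\ell)$ and the bits above $\ell$. Each $y_k$, each $u_k$,
each $f_i$ with $i\in I$ and each $h_i$ with $i<\ell$ either is covered by
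Lemma~\ref{lem:behind} or has value at most $\xi'-\omega(h_\ell)/2$. Arguing as
for~\eqref{eq:sr}, we get $x(s)\le\xi'+\omega(s)$ and $x(r)<\xi'-9\Theta$, and
$f_\ell$ is the unique best successor of $s$. Now (a)--(c) apply to these stages
and to the bits $i\ge\ell$, with $\xi'$ for $\xi$ and with $\ell$ added to $I$. So
the assumption persists and $\Gamma_\ell$ is pulled. It becomes shut at a time
$\gamma'\in[\gamma+3\eta,\gamma+5\eta]$.

On $[\gamma+\eta,\gamma')$ the vertex $s$ uses $f_\ell$. All $\Lambda_k$ with
$k\ge j(\ell)$ are then slack, by Lemma~\ref{lem:behind} or because $h_\ell$
dominates $z_k$. Moreover $s$ leads all $\theta_i$, and all $h_i$ with $i<\ell$.
By Lemma~\ref{lem:cell}(2), the $p$-line of $C_i$ is slack for $i<\ell$, and also
for $i>\ell$ outside $I$. All these lines are reset at $\gamma'$, so the strategy
at that time represents the required set.
\end{proof}

\begin{theorem}\label{thm:four}
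There are parity games with at most $n$ vertices and treewidth at most four, with
initial strategies, on which switch-all, switch-best, and round-robin with a
suitable order need $2^{\Omega(n)}$ iterations. There are also such games on which
random-edge and switch-half need $2^{\Omega(\sqrt n)}$ iterations in expectation.
All these games satisfy the bounds of Lemma~\ref{lem:width4} on the directed
measures.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:increment}, an $\eta$-paced run on $\HH_k$ passes through $2^k$
different strategies within time $O(2^kk\eta)$. For the deterministic rules take
$\eta=2$. For the randomised rules take $\eta=ck$ with a large constant $c$. By
Lemma~\ref{lem:paced}, the run is then paced for long enough with probability at
least $1/2$. The games have $O(k)$ and $O(k^2)$ vertices, respectively.
\end{proof}

\subsection{Treewidth three}

We now build timers, which make two output vertices overtake each other for a
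long time. A timer contains two smaller timers $\A$ and $\B$ and a row of cells.
Whenever $\A$ runs out, one more cell closes, and this restarts both $\A$ and
$\B$. The timer $\B$ lasts longer than $\A$ and supplies the output. Keeping these
two roles apart doubles the size at each level, but keeps the treewidth at three.

Fix $L\ge2$ and put $W_0=(L+7)\eta$. A \emph{module} has two \emph{inputs} $p,q$,
which lie outside it, and two \emph{outputs} $p^*,q^*$. The module of height $0$
is empty, and its outputs are its inputs. A module $\M$ of height $d$, with
$1\le d\le L$, has a number $k$ of cells of its own and consists of the following.
\begin{itemize}
\item Two modules $\A,\B$ of height $d-1$, both with inputs $\bar p,\bar q$. The
outputs of $\B$ are those of $\M$. The outputs of $\A$ are denoted $p_A,q_A$.
\item For $1\le i\le k$, a cell $C_i$ with vertex $e_i$, inputs $p_A,q_A$ and
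escape $h_i$, and a line $\Lambda_i$ of length $(L+4)\eta$ with target $a_{2i}$
and exit $q$.
\item The vertices in the following table, where $1\le j\le2k$.
\end{itemize}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Node & Player & Successors\\ \hline
$\bar p$ & 0 & $p,\ a_1,a_3,\dots,a_{2k-1}$\\
$\bar q$ & 0 & $q$, the heads of $\Lambda_1,\dots,\Lambda_k$\\
$c$ & 0 & $e_1,\dots,e_k$\\
$a_j$ & 1 & $f_j,\ g_j$\\
$f_j$ & 1 & $c$\\
$g_j$ & 1 & $q$\\
$h_i$ & 1 & $q_A$\\ \hline
\end{tabular}
\end{center}
The vertices $\bar p,\bar q,c,a_j,e_i$ are small and even. Above all vertices of
$\A$ and $\B$ come, in increasing order,
\[
g_1,\dots,g_{2k},\quad f_1,f_2,h_1,\quad f_3,f_4,h_2,\quad\dots,\quad
f_{2k-1},f_{2k},h_k,
\]
where the $f_j$ are odd and the others even. Let $\|\M\|$ be $\eps$ plus the total
absolute weight of the vertices of $\M$ that are not small.

To turn a module into a game, take $p=t$, and let $q$ be a new vertex with the
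largest priority, which is even, and with successor $t$. Initially all lines are
reset, and every copy of $\bar p$ and $\bar q$ uses the edge to its input. This
strategy leaves no cycle except the loop at $t$. Neither does the strategy of
Player~1 that uses all edges $(a_j,g_j)$ and $(e_i,h_i)$. So
Lemma~\ref{lem:sink} applies.

\begin{lemma}\label{lem:width3}
The game obtained from a module has treewidth at most three.
\end{lemma}
\begin{proof}
We show by induction that $\M$, together with its inputs and an extra isolated
vertex $o$, has a decomposition with bags of size at most four in which one bag
contains $\{p,q,o\}$ and one contains $\{p^*,q^*,o\}$. This is clear at height
$0$. Otherwise begin with the path of bags
\[
\{p,q,o,\bar p\},\qquad\{q,o,\bar p,\bar q\},\qquad\{q,\bar p,\bar q,c\}.
\]
Attach the decomposition of $\B$ with extra vertex $o$ to the second bag, and that
of $\A$ with extra vertex $c$ to the third. The vertices $f_j,g_j,h_i$ merely
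subdivide edges and can be ignored.

To the third bag attach the bags $\{\bar p,q,c,a_{2i-1}\}$ and
$\{\bar q,q,c,a_{2i}\}$. Follow the latter by the bags
$\{\bar q,q,d_{j-1},d_j\}$ along $\Lambda_i$. For $C_i$, let $v$ be the head of
its $q$-line. Attach $\{p_A,q_A,c,e_i\}$ to a bag containing $\{p_A,q_A,c\}$, and
follow it by $\{p_A,q_A,e_i,v\}$. From there continue with the bags
$\{e_i,p_A,d_{j-1},d_j\}$ along the $p$-line, and with
$\{v,q_A,d_{j-1},d_j\}$ along the $q$-line.
\end{proof}

\begin{lemma}\label{lem:pulse}
Let $\M$ be a module of height $d$ in such a game.
\begin{enumerate}
\item[(1)] At all times $x(q^*)\le x(q)+\|\M\|$ and
$x(p^*)\le\max(x(p),x(q))+\|\M\|$. Moreover $x_{\tau+d\eta}(q^*)\ge x_\tau(q)$.
\item[(2)] Suppose that $x(q)\le\xi$ and $x(p)\ge\xi+10\|\M\|$ on
$[\tau,\tau+(d+1)\eta]$ for some constant $\xi$. Then $p^*$ leads $q^*$ during the
last $\eta$ time units, and at the end the $p$-lines of all cells in $\M$ are
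reset.
\end{enumerate}
\end{lemma}
\begin{proof}
Letting Player~1 use the edges $(a_j,g_j)$ and $(e_i,h_i)$ gives upper bounds on
the values. Every path then leaves $\M$ through an input. Paths from copies of
$\bar q$ and from escapes leave through $q$, so these vertices have values at most
$x(q)+\|\M\|$. After time $d\eta$, every copy of $\bar p$ has value at least
$x_\tau(p)$, and every copy of $\bar q$ at least $x_\tau(q)$. This proves (1), and
(2) follows with the last part of Lemma~\ref{lem:cell}(2).
\end{proof}

Two vertices \emph{alternate with gap $W$} on an interval if each subinterval of
length $W$ contains, for each of the two, an interval of length $\eta$ on which it
leads the other. A module of height $d$ is \emph{started} on $[\tau,\tau')$, where
$\tau'\le\infty$, if
\begin{itemize}
\item the $p$-line of each cell in it was reset at some time in
$[\tau-W_0+d\eta,\tau]$, and
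\item on $[\tau,\tau')$ the value $x(q)$ is constant and at least
$x(p)+10\|\M\|$.
\end{itemize}
It is a \emph{$(T^-,T^+,W)$-timer} if, whenever it is started on $[\tau,\tau')$,
there is an \emph{expiry time} $E\in[\tau+T^-,\tau+T^+]$ such that its outputs
alternate with gap $W$ on $[\tau,\min(E,\tau'))$ and $q^*$ leads $p^*$ on
$[E,\tau')$. The empty module is a $(0,0,W_0)$-timer.

\begin{lemma}\label{lem:timer}
Let $\A$ be a $(T_A^-,T_A^+,W)$-timer and $\B$ a $(T_B^-,T_B^+,W)$-timer, where
$W\ge W_0$. Let $\kappa\ge\max(k,4)$. Give $C_i$ a $q$-line of length $2W$ and a
$p$-line of length $m_i=10(\kappa+i)W$. Put
\[
S=T_A^++21\kappa W,\qquad T^-=k(T_A^-+10\kappa W),\qquad T^+=kS+T_B^++\eta .
\]
If $T_B^-\ge S$, then $\M$ is a $(T^-,T^+,4W)$-timer. If $\M$ has height one, then
it is a $(T^-,T^+,3S)$-timer.
\end{lemma}
\begin{proof}
Let $\M$ have height $d$ and be started on $[\tau,\tau')$, with $x(q)=\xi$. All
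statements below refer to times before $\tau'$. If $\tau'$ interrupts the process
before the time $\tau_k$ defined below, we take $E=\tau+T^+$.

Suppose first that $C_{i+1},\dots,C_k$ are open at some time. Let
$\mu=\max(x(\bar p),x(\bar q))$, and put $\omega(h_0)=\omega(g_0)=0$.
Lemmas~\ref{lem:cell}(1) and~\ref{lem:pulse}(1) give
$x(c)\le\mu+2\|\A\|+\omega(h_i)$. Thus $x(a_j)\le\mu+\omega(f_j)/2$ for $j>2i$, so
the maximum $\mu$ is not attained through such an $a_j$. Since always
$x(a_j)\le\xi+\omega(g_j)+\omega(a_j)$, we get
$\mu\le\xi+\omega(g_{2i})+\eps$, and hence
\begin{equation}\label{eq:off}
x(a_j)<\xi+\omega(f_j)/3\qquad\text{for } j>2i .
\end{equation}
In particular $\Lambda_{i+1},\dots,\Lambda_k$ are slack.

We construct times $\tau_0<\dots<\tau_k$ with two properties. First, the $p$-lines
of $C_{i+1},\dots,C_k$ were reset at most $W$ time units before $\tau_i$. Second,
$\A$ and $\B$ are started on $[\tau_i,\gamma)$, where $\gamma$ is the next time at
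which one of these cells closes, or $\infty$ if there is none. Take
$\tau_0=\tau+\eta$. By~\eqref{eq:off}, $q$ is the unique best successor of
$\bar q$, and $x(\bar p)\le\max(x(p),\xi+\omega(f_1)/3)+\eps$. So both properties
hold. Now assume them for some $i<k$.

\emph{Exactly one cell closes.} Let $E_A$ be the expiry time of $\A$, and let
$j>i$. On $[\tau_i,\min(E_A,\gamma))$ the inputs of $C_j$ alternate with gap $W$.
By Lemma~\ref{lem:cell}(2), its $q$-line is reset within time $W$, its $p$-line
within a further $W$, and so on. Each time the other line is still open by (P2).
So at time $\min(E_A,\gamma)$ the last reset of the $p$-line is at most $3W$ old,
and the line stays open for another $m_j-4W$ time units. Hence $\gamma>E_A$. On
$[E_A,\gamma)$ the vertex $q_A$ leads $p_A$, and $h_{i+1}$ always leads $q_A$.
With Lemma~\ref{lem:cell}(3) we obtain
\begin{equation}\label{eq:closing}
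E_A+m_{i+1}-4W\le\gamma\le E_A+m_{i+1}+3W .
\end{equation}
Since $m_{i+2}=m_{i+1}+10W$, only $C_{i+1}$ closes at $\gamma$. At that time the
$q$-lines of $C_{i+2},\dots,C_k$ are reset, so they stay open until
$\tau_{i+1}:=\gamma+W_0$. The line $\Lambda_{i+1}$ is also reset at $\gamma$.

\emph{The restart.} By Lemma~\ref{lem:pulse}(1), $x(q_A)\ge\xi$ at time $\gamma$.
So $x(c)\ge\xi+\omega(h_{i+1})$ from $\gamma+\eta$ on. From then on each $a_j$
with $j\le2i+2$ has the constant value $\xi+\omega(g_j)+\omega(a_j)$. On
$[\gamma+2\eta,\gamma+(L+3)\eta]$ the line $\Lambda_{i+1}$ is still open, and
therefore
\[
x(\bar p)\ge\xi+\omega(g_{2i+1}),\qquad x(\bar q)\le\xi+\omega(g_{2i})+\eps .
\]
By Lemma~\ref{lem:pulse}(2), all $p$-lines in $\A$ and $\B$ are reset at time
$\gamma+(d+2)\eta$. By Lemma~\ref{lem:cell}(2), so are those of
$C_{i+2},\dots,C_k$. The line $\Lambda_{i+1}$ is pulled from $\gamma+\eta$ on, so
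it is shut by $\gamma+(L+6)\eta$, and $\bar q$ uses it by $\tau_{i+1}$. From then
until the next cell closes, $x(\bar q)$ is constant and at least
$\xi+\omega(g_{2i+2})-\eps$, whereas $x(\bar p)\le\xi+\omega(g_{2i+1})+\eps$. This
proves both properties for $i+1$.

\emph{The output.} By~\eqref{eq:closing}, we have
$\gamma-\tau_i\ge T_A^-+10\kappa W$ and $\tau_{i+1}-\tau_i\le S$. Let $E$ be the
expiry time of $\B$ after its start at $\tau_k$. Then
$E\in[\tau+T^-,\tau+T^+]$, and $q^*$ leads $p^*$ from $E$ on. If $T_B^-\ge S$,
then $\B$ does not expire earlier. Its outputs alternate with gap $W$ on each of
the intervals left when $[\tau,\tau_0)$ and the restarts are removed from
$[\tau,E)$. The removed intervals have length at most $W$ and are at least
$10\kappa W$ apart, which gives gap $4W$. At height one the outputs are
$\bar p,\bar q$ and $E=\tau_k$. Each output leads for time $\eta$ within every
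$[\tau_i,\tau_{i+1}]$, which gives gap $3S$.
\end{proof}

\begin{theorem}\label{thm:three}
There are parity games with at most $n$ vertices and treewidth at most three, with
initial strategies, on which switch-all, switch-best, and round-robin with a
suitable order need $n^{\Omega(\log n)}$ iterations. The same holds in expectation
for random-edge and switch-half.
\end{theorem}
\begin{proof}
Let $N=100^L$, $k_1=N^3$, and $k_d=N$ for $d\ge2$. We build two modules of each
height $d\ge1$ from $\A_{d-1}$ and $\B_{d-1}$: the module $\A_d$ with $k_d$ cells
and the module $\B_d$ with $Nk_d$ cells. For both we use $\kappa=Nk_d$ and
$W=W_{d-1}$, where
\[
W_1=63N^4W_0,\quad W_d=4W_{d-1},\qquad
\Delta_1=10N^4W_0,\quad\Delta_d=k_{d-1}\Delta_{d-1}\qquad(d\ge2).
\]
We claim that such a module of height $d$ with $k$ cells is a
$(k\Delta_d,\,3^dk\Delta_d,\,W_d)$-timer. For $d=1$ this is
Lemma~\ref{lem:timer}. For $d\ge2$ we may take, by induction,
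\[
T_A^-=\Delta_d,\quad T_A^+=3^{d-1}\Delta_d,\quad T_B^-=N\Delta_d,\quad
T_B^+=3^{d-1}N\Delta_d .
\]
Moreover $21\kappa W_{d-1}+\eta\le1386\cdot4^LN^6W_0\le10N^7W_0\le\Delta_d$. Hence
$S+\eta\le2\cdot3^{d-1}\Delta_d\le T_B^-$, so Lemma~\ref{lem:timer} applies. Since
$k\ge N$, it gives $T^+\le3^dk\Delta_d$, and the claim follows.

In the game obtained from $\A_L$, this module is started on $[0,\infty)$. Its
outputs alternate with gap $W_L\le N\Delta_1$ for time at least
$N\Delta_L=N^{L+2}\Delta_1$. A change of the lead requires an iteration, so there
are at least $N^L$ iterations. The game contains fewer than $2^L$ non-empty
modules, each with at most $N^4$ cells of its own, and all lines have length at
most $N^{O(1)}\eta$. For the deterministic rules take $\eta=2$. For the randomised
rules take $\eta=N^c$ with a large constant $c$. By Lemma~\ref{lem:paced}, the run
is then paced up to time $3^LN\Delta_L$ with probability at least $1/2$. In both
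cases the game has $N^{O(1)}$ vertices, and $L=\Theta(\log N)$.
\end{proof}

\section{An upper bound for treewidth three}

We show that a run can be slow only while a large block is at work. Meanwhile the
rest of the game, which is small, becomes stable. We first prove that this leaves
only polynomially many values for the vertex at which paths leave the block.

\subsection{Contracting a block}

Let $\G$ be a rooted game, $K$ a $2$-connected subgraph with $t\notin K$, and
$k\in K$. The game $\G/(K,k)$ is obtained by redirecting to $k$ all edges that
enter $K$, and then deleting $K\setminus\{k\}$ and any loop.

\begin{lemma}\label{lem:few}
Let $\G$ have $n\ge4$ vertices and treewidth at most three. Over all pairs $(K,k)$
and all stable trees of $\G/(K,k)$, only $O(n^8)$ numbers occur as the value
of~$k$.
\end{lemma}
\begin{proof}
Let $\pi$ be such a tree, and let $P$ be its path from $k'=\pi(k)$ to $t$. This is
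a path of $\G$ disjoint from $K$. Take a triple $(U,F,X)$ from
Lemma~\ref{lem:cover} and put $U'=U\cup\{k\}$. Every tree edge that starts in $U'$
ends in $U'\cup X$.

For $a\in X$, follow the tree from $a$ to the first vertex $a'\in U'$, and let
$D_a$ be the set of vertices visited before $a'$. The sets $D_a$, of which there
are at most two, are unions of at most three disjoint \emph{atoms}, namely their
intersection and their differences. A tree path from a vertex of $U'\cup X$
consists of vertices of $U'$ and whole atoms. If an atom contains a major vertex,
replace the weight of the atom by the weight of its top vertex. Otherwise keep its
weight. Each new weight has $O(n)$ possible values. The replacement changes no
comparison between two of these paths, because such a comparison is decided by the
top major vertex in their symmetric difference, if there is one.

Define a game on $U'\cup X$ as follows. The only successor of $k$ is $k'$. A
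vertex $a\in X$ has the single successor $a'$ and carries the sum of the new
weights of the atoms in $D_a$. A vertex of $U$ keeps its edges of $\G$ into
$U\cup F\cup X$, where edges into $F$ are redirected to $k$. The modified path
weights solve~\eqref{eq:opt} in this game, and they leave the value of $k$
unchanged because $P\subseteq U$. The weight of a simple cycle is a non-empty sum
of original vertex weights, each taken at most twice, so it is not zero. By
Lemma~\ref{lem:basic}, this game determines the value of $k$.

The game is specified by the triple, the edge $(k,k')$, at most two vertices $a'$
and at most three atom weights. These allow
$O(n^2\cdot n\cdot n^2\cdot n^3)$ choices.
\end{proof}

\subsection{Counting rounds}

Let $R(n)$ be the least number such that every run of a rooted game with at most
$n$ vertices and treewidth at most three is stable after $R(n)$ rounds. It is
finite by Lemma~\ref{lem:basic}, since a switch increases a value and a vertex has
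at most $2^n$ possible values. Fix such a game $\G$ with $n\ge4$ vertices and a
run divided into rounds. We may assume that all ranks are at most $n$. Put
$m=\lfloor n/2\rfloor+1$ and $\rho=R(m)$.

For a level $\lambda\in\{0,\dots,n\}$, a vertex is \emph{high} if its rank exceeds
$\lambda$. The \emph{high set} of $v$ consists of the high vertices on its tree
path. We use the following observation repeatedly. If two vertices have different
high sets, these sets decide which has the larger value. If they have the same
high set, their paths have the same first high vertex, or none, and coincide from
there on.

A \emph{class} is a pair $J=(\lambda,Z)$, where $Z$ is a set of high vertices. Its
\emph{cluster} at a given time is the set of vertices with high set $Z$.
Membership means that the value lies in a fixed interval of numbers. So each
vertex enters and leaves the cluster at most once. A switch is \emph{inside} $J$
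if the old and the new successor both belong to the cluster before the step. The
class is \emph{heavy} if switches inside it occur in more than
\[
Q=(2n+1)(\rho+2)+n^2
\]
rounds.

\begin{lemma}\label{lem:heavy}
There are $O(n^9)$ heavy classes.
\end{lemma}
\begin{proof}
There are $n+1$ classes with $Z=\emptyset$. Let $J=(\lambda,Z)$ be heavy with
$Z\ne\emptyset$. We show that $Z$ is the high set of $k$ in a stable tree of some
game $\G/(K,k)$. Since $\lambda$ and the value of $k$ determine this set, the
claim then follows from Lemma~\ref{lem:few}.

The cluster changes at most $2n$ times. So there is a time interval with a
constant cluster $C$ that contains $\rho+1$ whole rounds and, after them, a state
from which a switch inside $J$ is made. We work in this interval. The set $C$
contains exactly one high vertex $h$. Every tree path from $C$ stays in $C$ until
it reaches $h$, and does not return afterwards.

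\emph{A large block.} Root each block of $\G[C]$ at its vertex nearest to $h$. A
tree path from a vertex of a block stays in that block up to its root. So the run
restricts to a run on each block, with the same rounds.

Suppose that all these runs are stable after $\rho$ rounds. Then the differences
of values within $C$ are constant from there on. Let $(v,u)$ be the edge taken in
the final switch inside $J$. It is served in round $\rho+1$. From that step until
the switch, the successor of $v$ lies in $C$, by monotonicity of values. It
remains at least as good as $u$, because the order on $C$ is fixed. This
contradicts the fact that $(v,u)$ is improving. Hence the run on some block $K$,
with root $k$, is not stable after $\rho$ rounds. So $|K|>m$, and in particular
$K$ is $2$-connected. Note that $t\notin K$ and that no vertex of
$K\setminus\{k\}$ is high.

\emph{The rest of the game.} Obtain $\G'$ from $\G/(K,k)$ by keeping, at each
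vertex outside $C$ with edges into $C$, only one fixed such edge. This is a minor
of $\G$ with at most $n-m\le m$ vertices. Map each tree of the run to $\G'$ by
replacing edges from outside $C$ into $C$ with the retained ones, and edges into
$K$ with edges to $k$. The result is a tree, since paths from $C$ still reach $h$
and the path from $h$ is unchanged. All high sets are preserved.

Let $v$ be a vertex of $\G'$, and let $(v,u)$ and $(v,u')$ be edges of $\G$ that
are mapped to different edges of $\G'$. We claim that the comparison of $u$ and
$u'$ is preserved. This is clear if their high sets differ. If both have the same
high set other than $Z$, their paths are unchanged up to the first high vertex or
$t$, and coincide from there on.

It remains to consider $u,u'\in C$. Then $v\in C$, and neither of the two edges
lies in $K$. Consider the undirected tree path between $u$ and $u'$, which lies in
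$C$. Each of its edges lies in a common block with $(v,u)$ or $(v,u')$, so none of
them lies in $K$. Now $x(u)-x(u')$ is a signed sum of the weights of the tails of
these edges, and none of these tails is in $K\setminus\{k\}$. So the difference is
unchanged, which proves the claim.

The mapped trees therefore form a run on $\G'$ with the same rounds. It is stable
after $\rho$ rounds. In the stable tree, restore the omitted edges of $\G/(K,k)$.
Let every vertex outside $C$ whose tree edge enters $C$ move to a successor in $C$
that is optimal for its owner. These vertices are high, and none lies on a tree
path from $C$. So we again have a tree, with the same high sets and the same
differences between vertices of equal high set. No comparison changes. Moreover,
all successors in $C$ compare alike with any successor outside $C$. Hence this
tree is stable in $\G/(K,k)$, and the high set of $k$ in it is~$Z$.
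\end{proof}

\begin{theorem}\label{thm:upper}
On a parity game with $n$ vertices and treewidth at most three, the discrete
strategy improvement algorithm stops within $n^{O(\log n)}$ rounds, for every
initial strategy and every improvement rule.
\end{theorem}
\begin{proof}
Consider first a rooted game. The classes form a tree with root $(n,\emptyset)$.
The children of $(\lambda,Z)$ are $(\lambda-1,Z)$ and, if there is a vertex $v$ of
rank $\lambda$, also $(\lambda-1,Z\cup\{v\})$. A switch inside a class of positive
level is inside a child, or it \emph{crosses} from the lower child to the upper
one. The value of the successor of a vertex never decreases, so each class has at
most $n$ crossing switches. A class of level $0$ contains at most $n$ values, so
at most $n^2$ switches are inside it, and it is not heavy.

Follow any switch down from the root class. It crosses in a heavy class, or it is
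inside a class that is not heavy and is the root or a child of a heavy class. If
$H$ is the number of heavy classes, then at most $Hn+(2H+1)Q$ rounds contain a
switch. Lemmas~\ref{lem:basic} and~\ref{lem:heavy} give
\[
R(n)\le O(n^{10})\cdot R(\lfloor n/2\rfloor+1)+O(n^{11}),
\]
and so $R(n)=n^{O(\log n)}$.

In a parity game, cycle vertices change in at most $n^2$ steps, since valuations
never decrease. Between such steps Lemma~\ref{lem:rooted} applies to every set
$V_w$. After $R(n)$ rounds without such a step all valuations are constant, and
after one more no edge is improving. The algorithm thus stops within
$O(n^2)(R(n)+2)$ rounds.
\end{proof}

The proof uses that the discrete valuation gives distinct ranks to the major
vertices. We make no claim for payoff games with arbitrary weights.

\subsection{The five rules}

\begin{corollary}\label{cor:main}
For each of switch-all, switch-best, round-robin, random-edge and switch-half, the
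largest (expected) number of iterations on parity games with at most $n$ vertices
and treewidth at most three is $n^{\Theta(\log n)}$. For every fixed bound
$k\ge4$ on the treewidth, it is $2^{\Theta(n)}$ for the first three rules, and
between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ for the last two. The maximum ranges
over all initial strategies and, for round-robin, over all orders.
\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{thm:four} and~\ref{thm:three}. The games have
$O(n)$ edges. So a round takes $O(n)$ steps under the deterministic rules. Under
the randomised rules it takes $O(n\log n)$ steps in expectation from any state, by
the coupon collector bound. Theorem~\ref{thm:upper} now gives the upper bound at
treewidth three. For any fixed treewidth there are $2^{O(n)}$ strategies, and no
iteration returns to an earlier one.
\end{proof}

Table~\ref{tab:results} compares these bounds with~\cite{CGR}. The gap for the
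randomised rules at treewidth four remains open, as does the worst case at
treewidth two.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|cc}
 & Treewidth of the & \multicolumn{2}{c}{Worst-case number of iterations}\\
Rule & examples in~\cite{CGR} & treewidth $3$ & treewidth $4$\\ \hline
switch-all & $\le8$ & $n^{\Theta(\log n)}$ & $2^{\Theta(n)}$\\
switch-best & unbounded & $n^{\Theta(\log n)}$ & $2^{\Theta(n)}$\\
round-robin & $\le7$ & $n^{\Theta(\log n)}$ & $2^{\Theta(n)}$\\
random-edge & $\le8$ & $n^{\Theta(\log n)}$ & $2^{\Omega(\sqrt n)}$\\
switch-half & not listed & $n^{\Theta(\log n)}$ & $2^{\Omega(\sqrt n)}$\\
\end{tabular}
\caption{Bounds for the five rules. The entry $8$ for switch-all refers to the
random-edge examples.}
\label{tab:results}
\end{table}

\begin{thebibliography}{99}

\bibitem{AF} D.~Avis and O.~Friedmann.
An exponential lower bound for Cunningham's rule.
\emph{Mathematical Programming} 161, 2017. arXiv:1305.3944.

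\bibitem{BDHKO} D.~Berwanger, A.~Dawar, P.~Hunter, S.~Kreutzer and
J.~Obdr\v{z}\'alek.
The DAG-width of directed graphs.
\emph{Journal of Combinatorial Theory, Series B} 102, 2012.

\bibitem{BG} D.~Berwanger and E.~Gr\"adel.
Entanglement -- a measure for the complexity of directed graphs with applications
to logic and games. In \emph{LPAR 2004}.

\bibitem{CJKLS} C.~Calude, S.~Jain, B.~Khoussainov, W.~Li and F.~Stephan.
Deciding parity games in quasipolynomial time. In \emph{STOC 2017}.

\bibitem{CGR} F.~Canavoi, E.~Gr\"adel and R.~Rabinovich.
The discrete strategy improvement algorithm for parity games and complexity
measures for directed graphs. In \emph{GandALF 2012}. arXiv:1210.2459.

\bibitem{Comin} C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{DFH} Y.~Disser, O.~Friedmann and A.~V.~Hopp.
An exponential lower bound for Zadeh's pivot rule. arXiv:1911.01074.

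\bibitem{FS} J.~Fearnley and S.~Schewe.
Time and parallelizability results for parity games with bounded tree and DAG
width. \emph{Logical Methods in Computer Science} 9(2), 2013.

\bibitem{Fr} O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration
algorithms. \emph{Logical Methods in Computer Science} 7(3), 2011.
arXiv:1106.0778.

\bibitem{FrPhD} O.~Friedmann.
\emph{Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear
Programs}. PhD thesis, LMU Munich, 2011.

\bibitem{FHZ} O.~Friedmann, T.~D.~Hansen and U.~Zwick.
Subexponential lower bounds for randomized pivoting rules for the simplex
algorithm. In \emph{STOC 2011}.

\bibitem{Obd} J.~Obdr\v{z}\'alek.
Fast mu-calculus model checking when tree-width is bounded. In \emph{CAV 2003}.

\bibitem{QY} X.~Qiao and T.~Yao.
A common exponential lower bound for Dantzig and modified simplex in deterministic
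discounted games. arXiv:2611.22977, 2026.

\bibitem{Schewe} S.~Schewe.
An optimal strategy improvement algorithm for solving parity and payoff games.
In \emph{CSL 2008}.

\bibitem{VJ} J.~V\"oge and M.~Jurdzi\'nski.
A discrete strategy improvement algorithm for solving parity games.
In \emph{CAV 2000}.

\end{thebibliography}

\end{document}
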